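\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Hb}{H_{\mathrm{b}}}

\title{Minimum Secret Randomness for Exact Simulation\\ of Differentially Private Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private mechanism needs randomness that the adversary cannot see. We ask how much, when public randomness is free, the output distribution must be reproduced exactly, and the leaked information may grow by a factor $\alpha>1$. We solve this problem for universal samplers, which serve all mechanisms on a given output space. For every nonatomic output distribution, the minimum secret entropy is $\psi(1)-\psi(1-1/\alpha)$ nats, where $\psi$ is the digamma function. For $\alpha=2$ this is exactly two bits, in any dimension. We also give the exact minimum for distributions with atoms. All these minima are attained by the Poisson private representation (PPR) of Liu, Chen, \"Ozg\"ur and Li once its arrival times are made public, and on finite alphabets no other sampler attains them all. The same results hold for bounded-range privacy. Pure differential privacy behaves differently. If $\varepsilon$ may grow by a large factor $C$, the minimum is $(2.550\ldots+o(1))/C$ nats, which a Poisson version of permute-and-flip achieves and PPR does not. As an application, we identify the additive cost of privacy in universal exact compression.
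\end{abstract}

\section{Introduction}

Systems that release statistics or train models under differential privacy (DP) \cite{dwork} consume large amounts of randomness, and their guarantees assume that all of it stays hidden. Hidden randomness is expensive, since it must come from a secure source and be protected afterwards. Public randomness can be broadcast, stored and inspected by anyone. Moreover, whatever is determined by public randomness does not have to be communicated. It is therefore useful to move as much of a mechanism's randomness as possible into the open.

The Poisson private representation (PPR) of Liu, Chen, \"Ozg\"ur and Li \cite{ppr} makes such a move for the purpose of compression. The encoder and the decoder share a list of candidate outputs. The encoder assigns a data-dependent time $\tilde T_k$ to each candidate, and secretly selects the $k$-th with probability proportional to $\tilde T_k^{-\alpha}$. The output has exactly the prescribed distribution, and an $\varepsilon$-DP mechanism remains $2\alpha\varepsilon$-DP against the decoder. The analysis in \cite{ppr} bounds the size of the selected index. It does not examine how random the secret selection is, or whether the power law is more than a convenient choice. This suggests a question: \emph{among all exact samplers that leak no more than PPR does, which one needs the least secret randomness, and how much does it need?}

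\subsection*{Our contribution}

We measure secret randomness by $H(Z\mid X=x,W)$, where $X$ is the data, $Z$ is the output and $W$ is the public randomness. As in \cite{ppr}, samplers are exact and universal. We allow the publication of $W$ to multiply the leakage by $\alpha$, in the sense that $I(X;W,Z)\le\alpha I(X;Z)$ for every mechanism and prior. Bounded-range privacy may be used in place of mutual information, with the same results.

\textbf{Exact minimum. }
For every nonatomic output distribution, the minimum secret entropy is
\begin{equation}\label{eq:halpha}
h_\alpha:=\psi(1)-\psi(1-1/\alpha)=\int_0^1\frac{v^{-1/\alpha}-1}{1-v}\,\dd v .
\end{equation}
For distributions with atoms it is smaller, and we give a formula for it (Theorems~\ref{thm:entropy} and~\ref{thm:optimal}). PPR with public arrival times attains the minimum for all distributions simultaneously. In particular, an $(\varepsilon,\delta)$-DP mechanism can be sampled exactly from two bits of secret entropy, while remaining $(4\varepsilon,2\delta)$-DP against an adversary who sees all the other randomness. The upper bound comes from classical properties of stable laws. Our main contribution is the matching lower bound, which places no restriction on the form of $W$ or of the encoder.

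\textbf{Uniqueness. }
On a finite alphabet, a sampler that is optimal for all distributions of full support has the same law as PPR (Theorem~\ref{thm:unique}). Optimality thus forces the power-law rule.

\textbf{Pure differential privacy. }
Suppose instead that every $\varepsilon$-DP mechanism must remain $C\varepsilon$-DP. Then the minimum for nonatomic outputs is $2\kappa/C+O(C^{-2})$, where $\kappa=\ln 2+\mathrm{Li}_2(1/2)$ (Theorem~\ref{thm:pure}). A new sampler attains this value, and uses about $22\%$ less entropy than PPR as $C\to\infty$.

\textbf{Communication. }
For nonatomic outputs, a universal exact compressor with leakage factor $\alpha$ must send at least $I(X;Z)+h_\alpha$. This is achievable up to one bit plus a term that is at most logarithmic in $I(X;Z)$ and vanishes with it (Corollary~\ref{cor:compress}). We also prove lower bounds on the secret entropy of the exponential and Gaussian mechanisms that do not assume universality.

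\textbf{Notations. }
Information is in nats unless bits are specified. We write $\nu(z)$ for $\nu(\{z\})$, and $H(\nu):=-\int\ln\nu(z)\,\nu(\dd z)$, which is infinite unless $\nu$ is discrete. The binary entropy function is $\Hb$, the KL divergence is $D$, and $D_\infty(P\Vert P'):=\ln\sup_A P(A)/P'(A)$.

\section{Related Work}

\paragraph{Compression of DP mechanisms.}
Approximate compressors were built from rejection sampling by Feldman and Talwar \cite{feldman}, and from importance sampling by Shah et al.\ \cite{shah}. PPR \cite{ppr} is exact, and Flamich et al.\ \cite{flamich} extend it to approximate sampling. The lower bound used in \cite{ppr} is $I(X;Z)$, which does not involve privacy. Bang and Lee \cite{bang} study how much a transcript reveals beyond the output. They treat a family of randomized response channels, and constrain the length of the message rather than the secret entropy.

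\paragraph{Randomness complexity of DP.}
Canonne, Su and Vadhan \cite{csv} showed that $d$ counting queries can be answered privately with a number of random bits logarithmic in $d$, and Ghentiyala et al.\ \cite{gkkm} improved the accuracy. These works design new mechanisms and count all random bits. The model closest to ours is that of Kalinin and Pagh \cite{kalinin}, who separate public from private randomness. Their dithered Gaussian mechanism is efficient and loses no privacy. It adds uniform noise to the Gaussian output, and its private entropy is proportional to the dimension. They also prove a lower bound, up to a constant factor, for releasing one integer with a given accuracy. In contrast, we keep the output distribution of an arbitrary mechanism, allow a constant factor in the leakage, and obtain exact values that do not depend on the dimension.

\paragraph{Making all randomness public.}
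Private coins can be removed altogether at an \emph{additive} logarithmic cost in information \cite{braverman,sfrl}. Li \cite{li2026} found the optimal constant in the corresponding bound on $H(Z\mid W)$. An additive loss is too weak for privacy, where $I(X;Z)$ may be tiny. Our results give the price of a \emph{multiplicative} guarantee.

\paragraph{Stable random measures.}
Given the arrival times, the selection rule of PPR is the normalized stable random measure of Kingman \cite{kingman}, whose weights have the Poisson--Dirichlet law $\mathrm{PD}(1/\alpha,0)$ \cite{pitman}. The mean entropy of these weights is known to equal \eqref{eq:halpha} \cite{archer}. Identity \eqref{eq:stable} below is a standard tool in spin glass theory \cite[Chapter 2]{panchenko}, and the finite form \eqref{eq:finite} underlies the nested logit model \cite{cardell}. Ruzmaikina and Aizenman \cite{aizenman} characterize the associated Poisson processes by invariance under independent random perturbations. We are not aware of an earlier characterization by minimum entropy under a leakage constraint.

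\section{Preliminaries}

Fix a standard Borel output space $\cZ$ and a proposal distribution $Q$ on it. A mechanism is a family of distributions $P_x\ll Q$ indexed by the data $x$. It is $(\varepsilon,\delta)$-DP if $P_x(A)\le e^\varepsilon P_{x'}(A)+\delta$ for all measurable $A$ and all neighbors $x,x'$. Any symmetric neighbor relation is allowed, so both the central and the local model are covered.

\begin{definition}[Sampler and secret entropy]
A (universal, exact) \emph{sampler} consists of a public random variable $W$ and, for each $P\ll Q$, a probability measure $\mu_P$ on $\cZ$ that depends measurably on $W$, such that
\[
\E[\mu_P(A)]=P(A)\qquad\text{for all measurable }A .
\]
Its \emph{secret entropy} at $P$ is $\E[H(\mu_P)]$.
\end{definition}

To run a mechanism, the encoder draws $Z\sim\mu_{P_X}$ with secret randomness, where $W$ is independent of $X$. The adversary sees $(W,Z)$. By the theorem of Knuth and Yao \cite{knuth}, the least expected number of secret fair coin flips lies between $\E[H(\mu_P)]$ and $\E[H(\mu_P)]+2$, with entropy in bits. When $X$ is random, we assume that $\mu_{P_x}$ is jointly measurable in $(x,W)$.

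To describe the leakage, define
\[
d_\infty(P,P'):=\max\{D_\infty(P\Vert P'),D_\infty(P'\Vert P)\},\qquad
\Delta(P,P'):=D_\infty(P\Vert P')+D_\infty(P'\Vert P).
\]
A mechanism is $\varepsilon$-DP if $d_\infty(P_x,P_{x'})\le\varepsilon$ for all neighbors. It has \emph{$\varepsilon$-bounded range} \cite{durfee} if $\Delta(P_x,P_{x'})\le\varepsilon$ for all neighbors.

\begin{definition}[Leakage factors]
A sampler has the following factors if the corresponding inequality holds for each pair $P,P'\ll Q$:
\begin{itemize}
\item \emph{information factor} $\alpha$: \ $\E[D(\mu_{P'}\Vert\mu_P)]\le\alpha D(P'\Vert P)$;
\item \emph{range factor} $\alpha$: \ $\Delta(\mu_P,\mu_{P'})\le\alpha\Delta(P,P')$ almost surely;
\item \emph{pure-DP factor} $C$: \ $d_\infty(\mu_P,\mu_{P'})\le C\,d_\infty(P,P')$ almost surely.
\end{itemize}
\end{definition}

Information factor $\alpha$ is equivalent to $I(X;W,Z)\le\alpha I(X;Z)$ for all mechanisms and priors (see Appendix~\ref{app:ppr}). Pure-DP factor $C$ says that the view $(W,Z)$ is $C\varepsilon$-DP whenever the mechanism is $\varepsilon$-DP. Since $d_\infty\le\Delta\le2d_\infty$, range factor $\alpha$ implies pure-DP factor $2\alpha$.

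\section{Minimum Secret Entropy}\label{sec:main}

\begin{definition}[PPR \cite{ppr}, with public arrival times]
Let $1<\alpha<\infty$. Let $T_1<T_2<\cdots$ be a Poisson process of rate $1$, and let $Z_1,Z_2,\ldots$ be i.i.d.\ from $Q$, independent of it. Take $W=(Z_i,T_i)_i$. For $P\ll Q$ with density $r=\dd P/\dd Q$, define
\[
\mu^*_P:=\frac{\sum_i (r(Z_i)/T_i)^\alpha\,\delta_{Z_i}}{\sum_i (r(Z_i)/T_i)^\alpha}.
\]
\end{definition}

In \cite{ppr} the times $T_i$ are generated locally. Publishing them leaves the selection of the index as the only secret step. From now on, PPR means this version. The following proposition is proved in Appendix~\ref{app:ppr}. Its exactness and DP statements are essentially those of \cite{ppr}.

\begin{proposition}[Leakage of PPR]\label{prop:ppr}
PPR is a sampler with information factor $\alpha$ and range factor $\alpha$. Whenever $D(P'\Vert P)<\infty$,
\[
\E[D(\mu^*_{P'}\Vert\mu^*_P)]=\alpha D(P'\Vert P).
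\]
If the mechanism is $(\varepsilon,\delta)$-DP, then the view $(W,Z)$ is $(2\alpha\varepsilon,2\delta)$-DP.
\end{proposition}

We next compute the secret entropy. For $p\in[0,1]$ and a distribution $P$, let
\[
k_\alpha(p):=\int_1^\infty\frac{(1-p)(s^{1/\alpha}-1)}{1+(s^{1/\alpha}-1)p}\,\frac{\dd s}{s(s-1)},
\qquad
H_\alpha(P):=\int k_\alpha(P(z))\,P(\dd z).
\]
We also consider how often a run fails to be reproduced. Let $Z,Z'$ be the outputs of two runs with the same $P$ and $W$, and with independent secret randomness.

\begin{theorem}[Secret entropy of PPR]\label{thm:entropy}
For every $P\ll Q$, PPR satisfies
\[
\E[H(\mu_P^*)]=H_\alpha(P),\qquad
\Pr(Z\ne Z')=\frac1\alpha\Big(1-\sum_zP(z)^2\Big).
\]
Moreover, $H_\alpha(P)\le h_\alpha$, with equality if and only if $P$ is nonatomic.
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. We have $h_2=2\ln2$, which is two bits. Also, $h_\alpha=1/(\alpha-1)+O(1)$ as $\alpha\downarrow1$, and $h_\alpha=\pi^2/(6\alpha)+O(\alpha^{-2})$ as $\alpha\to\infty$. Our main result is that no sampler improves on either quantity, even at a single distribution.

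\begin{theorem}[Optimality of PPR]\label{thm:optimal}
Suppose a sampler has information factor $\alpha$ or range factor $\alpha$. Then for every $P\ll Q$,
\begin{equation}\label{eq:optimal}
\E[H(\mu_P)]\ge H_\alpha(P),\qquad
\Pr(Z\ne Z')\ge\frac1\alpha\Big(1-\sum_zP(z)^2\Big).
\end{equation}
\end{theorem}

The idea is to compare $P$ with the distributions obtained by increasing the odds of one set $A$. Exactness forces the mass that the sampler gives to $A$ to rise by a prescribed amount on average. The leakage constraint limits how fast this mass can rise, and the limit is most severe near $0$ and $1$. Hence $\mu_P(A)$ cannot be close to $0$ or $1$ too often. Both leakage constraints lead to the same quantitative statement.

\begin{lemma}[Comparison with PPR]\label{lem:key}
Under the assumption of Theorem~\ref{thm:optimal}, for every $P\ll Q$, measurable $A$ and $s\ge1$,
\[
\E\big[\ln\big(1+(s-1)\mu_P(A)\big)\big]\ \ge\ \alpha\ln\big(1+(s^{1/\alpha}-1)P(A)\big).
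\]
For PPR, equality holds.
\end{lemma}

Up to a linear term, $u\ln(1/u)$ is a mixture with positive weights of the functions $\ln(1+(s-1)u)$. Integrating the lemma over $s$ therefore bounds the entropy, and nothing is lost because PPR is tight for every $s$. Appendix~\ref{app:optimal} contains both proofs.

When $\cZ$ is finite and $Q$ has full support, PPR takes the form
\begin{equation}\label{eq:finite}
\mu^*_P(z)=\frac{S_z\,P(z)^\alpha}{\sum_yS_y\,P(y)^\alpha},
\end{equation}
where the public variables $S_z$ are i.i.d.\ positive stable with index $1/\alpha$. The next result, proved in Appendix~\ref{app:unique}, shows that optimality determines both the power and the law of the weights.

\begin{theorem}[Uniqueness of PPR]\label{thm:unique}
Let $\cZ$ be finite and let $Q$ have full support. Suppose a sampler has information factor $\alpha$ or range factor $\alpha$. Suppose also that, for each $P$ of full support, at least one of the inequalities in \eqref{eq:optimal} is an equality. Then for all $P_1,\ldots,P_n$ of full support, $(\mu_{P_1},\ldots,\mu_{P_n})$ has the same joint distribution as $(\mu^*_{P_1},\ldots,\mu^*_{P_n})$.
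\end{theorem}

\section{Pure Differential Privacy}\label{sec:pure}

For nonatomic $Q$, the pure-DP factor $2\alpha$ of PPR cannot be lowered (see Appendix~\ref{app:ppr}). At pure-DP factor $C$, PPR therefore uses
\[
h_{C/2}=\frac{\pi^2}{3C}+O(C^{-2}),\qquad \frac{\pi^2}{3}=3.289\ldots
\]
nats. This is not optimal. The secret step of PPR is an exponential mechanism \cite{mcsherry} over the public candidates. We replace it by the permute-and-flip rule of McKenna and Sheldon \cite{mckenna}, in its equivalent form with exponential noise \cite{ding}. The Poisson structure keeps the output distribution exact.

\begin{definition}[Poisson permute-and-flip]
Let $C>2$ and $\alpha=C/2$, and take the same $W$ as in PPR. Given $r=\dd P/\dd Q$, let $\xi_1,\xi_2,\ldots$ be i.i.d.\ $\mathrm{Exp}(1)$, independent of $W$, and put
\[
K:=\operatorname*{argmax}_i\big\{\alpha\ln(r(Z_i)/T_i)+\xi_i\big\}.
\]
Define $\mu_P$ as the conditional distribution of $Z_K$ given $W$.
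\end{definition}

The variables $\xi_i$ serve only to define $\mu_P$, and the encoder does not have to generate them. Let
\[
\kappa:=\sum_{n\ge1}\Big(\frac1n+\frac1{n^2}\Big)2^{-n}=\ln2+\mathrm{Li}_2(1/2)=1.275\ldots.
\]

\begin{theorem}[Secret entropy under pure DP]\label{thm:pure}
For $C>2$, Poisson permute-and-flip is a sampler with pure-DP factor $C$, and for every $P\ll Q$ it satisfies
\[
\E[H(\mu_P)]\le\frac{2\kappa}{C}+\frac{24C^2}{(C^2-4)^2}.
\]
Conversely, every sampler with pure-DP factor $C$ satisfies, for every nonatomic $P\ll Q$,
\[
\E[H(\mu_P)]\ge\frac{2\kappa}{C+1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:pure}.

\section{Applications to Compression}\label{sec:compress}

In a universal exact compressor, the encoder knows $P$ and $W$, and sends a message $M$ in a prefix-free code that may depend on $W$. The decoder outputs a function $Z$ of $(W,M)$ with distribution $P$. The leakage factors are defined as before, using the conditional distribution of $M$ given $W$. The identity
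\[
H(Z\mid W)=I(X;Z\mid W)+H(Z\mid X,W)
\]
shows that the message has to carry the secret entropy in addition to the information about $X$. This gives the following corollary, proved in Appendix~\ref{app:compress}.

\begin{corollary}[Compression size]\label{cor:compress}
Measure all quantities in bits. For a mechanism with random input $X$, let $I=I(X;Z)$, and let $\bar h$ be the mean of $H_\alpha(P_x)$ over the input. Thus $\bar h=h_\alpha$ if every $P_x$ is nonatomic.
\begin{itemize}
\item Every universal exact compressor with information factor $\alpha$ or range factor $\alpha$ has expected length at least $H(Z\mid W)\ge I+\bar h$.
\item PPR with $Q=P_Z$ satisfies
\[
H(Z\mid W)\le I+\bar h+\min\{(\alpha-1)I,\ \log_2(I+2)+1\},
\]
and a prefix-free code needs at most one more bit.
\item For any $Q$, PPR has a code depending only on $W$ whose expected length is at most $\alpha D(P\Vert Q)+H_\alpha(P)+1$ for every $P\ll Q$.
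\end{itemize}
\end{corollary}

Hence $h_\alpha$ is the exact limit of the optimal conditional entropy in the high-privacy regime $I\to0$. Table~\ref{tab} compares the resulting code lengths with the main bound of \cite{ppr}, which is $\ell+\log_2(\ell+1)+2$ with $\ell=I+\log_2(3.56)/\min\{(\alpha-1)/2,1\}$. That bound uses a fixed code for the index, whereas our code depends on $W$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\alpha$ & $4/3$ & $3/2$ & $2$ & $3$ & $4$\\
\midrule
Lower bound $h_\alpha$ & 5.27 & 3.69 & 2 & 1.07 & 0.73\\
Upper bound, Corollary~\ref{cor:compress} & 6.27 & 4.69 & 3 & 2.07 & 1.73\\
Upper bound of \cite{ppr} & 16.58 & 12.39 & 7.89 & 5.33 & 5.33\\
\bottomrule
\end{tabular}
\caption{Bounds on the expected length in bits as $I\to0$, for nonatomic outputs.}\label{tab}
\end{table}

\section{Applications to Individual Mechanisms}\label{sec:individual}

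The lower bound uses only a few perturbations of $P$, and some standard mechanisms already contain them. An \emph{implementation} of a mechanism $(P_x)_x$ consists of a public variable $W$ and measures $\mu_x$ depending on $W$, with $\E[\mu_x]=P_x$. It need not be universal. Both results below are proved in Appendix~\ref{app:individual}.

First consider the private selection of a winner among $m\ge2$ candidates. The data is a vector $x\in\mathbb{Z}_{\ge0}^m$ of vote counts, and neighbors differ by the addition of one vote. The exponential mechanism $P_x(z)\propto e^{\varepsilon x_z}$ has $\varepsilon$-bounded range.

\begin{proposition}[Exponential mechanism]\label{prop:exp}
If an implementation of this mechanism has $\alpha\varepsilon$-bounded range for almost every $W$, then $\E[H(\mu_x)]\ge H_\alpha(P_x)-\varepsilon$ for every $x$.
\end{proposition}

Thus \eqref{eq:finite} is within $\varepsilon$ nats of optimal on every input. Next consider the Gaussian mechanism, which PPR samples with secret entropy $h_\alpha$ in every dimension.

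\begin{proposition}[Gaussian mechanism]\label{prop:gauss}
Let $P_x=\mathcal{N}(x,\mathbb{I}_d)$, with $x$ in an open subset of $\mathbb{R}^d$. If an implementation satisfies $\E[D(\mu_{x'}\Vert\mu_x)]\le\alpha D(P_{x'}\Vert P_x)$ for all $x,x'$, then for every $x$,
\[
\E[H(\mu_x)]\ge\frac1{2\alpha}-\frac1{\sqrt{2d}} .
\]
\end{proposition}

Since $h_\alpha$ is a convex function of $1/\alpha$ that vanishes at $0$, we have $h_\alpha\le(4\ln2)/\alpha$ for $\alpha\ge2$. So for $\alpha\ge2$ and $d\ge8\alpha^2$, an implementation designed for the Gaussian mechanism saves at most a constant factor over PPR.

\section{Limitations}

Our results concern entropy and not running time. On an alphabet of size $m$, \eqref{eq:finite} requires $m$ public stable variables and one normalization. On general spaces, the selection probabilities involve an infinite sum, and we give no efficient procedure that evaluates them or attains the entropy bound. The secret entropy is an average over $W$, which is assumed to be drawn honestly and independently of the data.

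Theorem~\ref{thm:optimal} and the lower bounds in Theorem~\ref{thm:pure} and Corollary~\ref{cor:compress} rely on universality. A scheme built for one mechanism can do better, and Section~\ref{sec:individual} limits the gain in two cases only. Uniqueness is proved for finite alphabets. Under pure DP we determine the leading term as $C\to\infty$, but not the minimum at a fixed $C$.

\section{Conclusion}

We determined how much secret randomness a universal exact sampler needs when its public randomness may multiply the leaked information by $\alpha$. PPR attains the minimum for every output distribution, and on finite alphabets this property characterizes it. Under pure DP, a permute-and-flip rule on the same Poisson process is asymptotically optimal. It remains open whether the Gaussian mechanism alone requires the full $h_\alpha$ as its dimension grows.

\appendix

\section{Proof of Proposition~\ref{prop:ppr}}\label{app:ppr}

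The following notation is used in all the appendices. For a distribution $\nu$, a set $A$ and $s>0$, let $\nu^{A,s}$ be the distribution with density $s^{\mathbf{1}_A}/(1+(s-1)\nu(A))$ with respect to $\nu$. Then $\nu^{A,s}(A)=\tau_s(\nu(A))$, where
\begin{equation}\label{eq:tau}
\tau_s(u):=\frac{su}{1+(s-1)u}=u+\frac{(s-1)u(1-u)}{1+(s-1)u}.
\end{equation}

For $g\ge0$ with $0<\int g\,\dd Q<\infty$, put $S(g):=\sum_i(g(Z_i)/T_i)^\alpha$. The points $(Z_i,T_i)$ form a Poisson process with intensity $Q(\dd z)\,\dd t$. Its Laplace functional \cite[Theorem 3.9]{last} gives, for $\lambda>0$,
\[
\E\big[e^{-\lambda S(g)}\big]
=\exp\Big(-\int\!\!\int_0^\infty\big(1-e^{-\lambda(g(z)/t)^\alpha}\big)\dd t\,Q(\dd z)\Big)
=\exp\Big(-\Gamma(1-\tfrac1\alpha)\,\lambda^{1/\alpha}\!\int g\,\dd Q\Big).
\]
Thus $S(g)$ has the distribution of $(\int g\,\dd Q)^\alpha S(1)$, and $S(1)$ is positive stable with index $1/\alpha$. On a finite alphabet, the variables $S_z:=S(\mathbf{1}_{\{z\}}/Q(z))$ depend on disjoint parts of the process, which gives \eqref{eq:finite}.

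The variable $S(1)$ has finite moments of small positive and negative orders. So $\ln S(1)$ is integrable, and
\begin{equation}\label{eq:logS}
\E[\ln S(g)]=\alpha\ln\int g\,\dd Q+\E[\ln S(1)].
\end{equation}
Let $r=\dd P/\dd Q$, $p=P(A)$ and $U^*=\mu^*_P(A)$. Since $1+(s-1)U^*=S(r\,s^{\mathbf{1}_A/\alpha})/S(r)$, we obtain
\begin{equation}\label{eq:stable}
\E\big[\ln(1+(s-1)U^*)\big]=\alpha\ln\big(1+(s^{1/\alpha}-1)p\big),\qquad s>0 .
\end{equation}
Applying $s\frac{\dd}{\dd s}$ to both sides gives
\begin{equation}\label{eq:stable2}
\E[\tau_s(U^*)]=\tau_{s^{1/\alpha}}(p).
\end{equation}
The case $s=1$ is exactness.

Now let $P'\ll P$ have density $r'$ with respect to $Q$. Almost surely,
\[
\ln\frac{\dd\mu^*_{P'}}{\dd\mu^*_P}=\alpha\ln\frac{r'}{r}+\ln S(r)-\ln S(r').
\]
Integrate against $\mu^*_{P'}$ and take the expectation. By exactness the first term gives $\alpha D(P'\Vert P)$, and the other two cancel by \eqref{eq:logS}. The same formula proves the range factor, because $\Delta$ is the essential supremum minus the essential infimum of the log-likelihood ratio.

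For $(\varepsilon,\delta)$-DP we use two facts from \cite[Appendix D]{ppr}. First, the index of PPR can be realized as
\begin{equation}\label{eq:race}
K=\operatorname*{argmin}_i\ T_iV_i^{1/\alpha}/r(Z_i),\qquad V_i\ \text{i.i.d.}\ \mathrm{Exp}(1).
\end{equation}
Second, let $P_1,P_2$ be the output distributions of an $(\varepsilon,\delta)$-DP mechanism on two neighbors. Then there is a distribution $P_3$ with $d_\infty(P_2,P_3)\le\varepsilon$ such that the indices \eqref{eq:race} for $P_1$ and $P_3$, computed from the same $(Z_i,T_i,V_i)_i$, differ with probability at most $2\delta$. This coupling uses a common $W$. So for any event $B$ in the space of $(W,Z)$,
\[
\Pr\nolimits_{P_1}(B)\le\Pr\nolimits_{P_3}(B)+2\delta\le e^{2\alpha\varepsilon}\Pr\nolimits_{P_2}(B)+2\delta,
\]
where the last step uses the pure-DP factor $2\alpha$. \qed

\medskip
We also verify two remarks from the main text.

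\emph{Information factor and mutual information.} If a sampler has information factor $\alpha$, then
\[
I(X;W,Z)=I(X;Z\mid W)\le\int\E[D(\mu_{P_x}\Vert\mu_{P_Z})]\,\Pr(X\in\dd x)\le\alpha I(X;Z).
\]
Conversely, let $X$ select $P'$ with probability $t$ and $P$ otherwise. Let $N'$ and $N$ be the corresponding laws of $(W,Z)$. The bound on mutual information gives
\[
t\,D\big(N'\,\Vert\, tN'+(1-t)N\big)\le I(X;W,Z)\le\alpha I(X;Z)\le\alpha t\,D(P'\Vert P).
\]
Divide by $t$ and let $t\downarrow0$. By lower semicontinuity of $D$, we get $\E[D(\mu_{P'}\Vert\mu_P)]=D(N'\Vert N)\le\alpha D(P'\Vert P)$.

\emph{The factor $2\alpha$ of PPR.} Let $Q$ be nonatomic. Take $P(A)=1/(1+e^\varepsilon)$ and $P'=P^{A,e^{2\varepsilon}}$, so that $d_\infty(P,P')=\varepsilon$. Then $\mu^*_{P'}(A)/\mu^*_P(A)=s/(1+(s-1)U^*)$ with $s=e^{2\alpha\varepsilon}$. The odds of $U^*$ are a ratio of independent positive stable variables, so $U^*$ is arbitrarily small with positive probability. Hence no factor below $2\alpha$ is valid.

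\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

For $u\in[0,1]$, we have
\begin{equation}\label{eq:rep}
u\ln\frac1u=\int_1^\infty\frac{\tau_s(u)-u}{s(s-1)}\,\dd s
=\int_1^\infty\frac{\ln(1+(s-1)u)-u\ln s}{(s-1)^2}\,\dd s .
\end{equation}
Indeed, by \eqref{eq:tau} the first integrand is the derivative in $s$ of $u\ln\frac{s}{1+(s-1)u}$, which gives the first equality. The numerator of the second integrand has derivative $(\tau_s(u)-u)/s$. It is $O((s-1)^2)$ near $1$ and $O(\ln s)$ at infinity, so integration by parts gives the second equality. Both integrands are nonnegative.

By \eqref{eq:stable2}, \eqref{eq:rep} and Tonelli's theorem,
\begin{equation}\label{eq:cell}
\E\Big[U^*\ln\frac1{U^*}\Big]=\int_1^\infty\frac{\tau_{s^{1/\alpha}}(p)-p}{s(s-1)}\,\dd s=p\,k_\alpha(p).
\end{equation}
Differentiating \eqref{eq:stable2} at $s=1$ gives
\begin{equation}\label{eq:cell2}
\E[U^*(1-U^*)]=p(1-p)/\alpha .
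\end{equation}
The substitution $v=1/s$ shows that $k_\alpha(0)=h_\alpha<\infty$. The integrand defining $k_\alpha(p)$ decreases strictly in $p$. Hence $k_\alpha$ is strictly decreasing, and it is continuous by dominated convergence.

Choose finite partitions $\mathcal{A}_1,\mathcal{A}_2,\ldots$ of $\cZ$, each refining the previous one, that together separate points. Let $A_n(z)$ be the cell of $\mathcal{A}_n$ containing $z$. Then $\nu(A_n(z))\downarrow\nu(z)$ for every distribution $\nu$. By monotone convergence, every sampler satisfies
\begin{equation}\label{eq:limits}
\begin{aligned}
\E[H(\mu_P)]&=\lim_n\sum_{A\in\mathcal{A}_n}\E\Big[\mu_P(A)\ln\frac1{\mu_P(A)}\Big],\\
\Pr(Z\ne Z')&=\lim_n\sum_{A\in\mathcal{A}_n}\E\big[\mu_P(A)(1-\mu_P(A))\big].
\end{aligned}
\end{equation}
For PPR, the first sum is $\int k_\alpha(P(A_n(z)))P(\dd z)$ by \eqref{eq:cell}, and it tends to $H_\alpha(P)$. The second sum is $\alpha^{-1}\int(1-P(A_n(z)))P(\dd z)$ by \eqref{eq:cell2}, and it tends to $\alpha^{-1}(1-\sum_zP(z)^2)$. The last claim of the theorem follows from the strict monotonicity of $k_\alpha$. \qed

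\section{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:optimal}}\label{app:optimal}

Fix $P$ and $A$. Write $p=P(A)$, $U=\mu_P(A)$ and $U^*=\mu_P^*(A)$, and define
\[
\Phi(s):=\E[\ln(1+(s-1)U)]-\E[\ln(1+(s-1)U^*)].
\]
This function is smooth on $(0,\infty)$, and $\Phi(1)=0$. By \eqref{eq:stable2},
\begin{equation}\label{eq:dPhi}
s\,\Phi'(s)=\E[\tau_s(U)]-\tau_{s^{1/\alpha}}(p).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \eqref{eq:stable}, it suffices to show that $\Phi(s)\ge0$ for $s\ge1$. Let $P':=P^{A,s^{1/\alpha}}$.

Suppose the sampler has information factor $\alpha$. The definitions of the two reweighted measures give
\begin{align*}
D(\mu_{P'}\Vert\mu_P)&=D(\mu_{P'}\Vert\mu_P^{A,s})+\mu_{P'}(A)\ln s-\ln(1+(s-1)U),\\
\alpha D(P'\Vert P)&=P'(A)\ln s-\alpha\ln(1+(s^{1/\alpha}-1)p).
\end{align*}
The expectation of the first line is at most the second line, which is finite. By exactness, the terms containing $\ln s$ cancel. Using \eqref{eq:stable}, we obtain
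\begin{equation}\label{eq:infocase}
0\le\E\big[D(\mu_{P'}\Vert\mu_P^{A,s})\big]\le\Phi(s).
\end{equation}

Suppose instead that the sampler has range factor $\alpha$. Since $\Delta(P,P')\le(\ln s)/\alpha$, we have $\Delta(\mu_P,\mu_{P'})\le\ln s$ almost surely. Therefore $\mu_{P'}(A)(1-U)\le sU(1-\mu_{P'}(A))$, which rearranges to
\begin{equation}\label{eq:rangecase}
\mu_{P'}(A)\le\tau_s(U).
\end{equation}
The left side has mean $P'(A)=\tau_{s^{1/\alpha}}(p)$. By \eqref{eq:dPhi}, $\Phi'(s)\ge0$ for every $s\ge1$, and so $\Phi(s)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Use the second representation in \eqref{eq:rep}, Tonelli's theorem and $\E[U]=\E[U^*]$. This gives
\begin{equation}\label{eq:gap}
\E\Big[U\ln\frac1U\Big]-\E\Big[U^*\ln\frac1{U^*}\Big]=\int_1^\infty\frac{\Phi(s)}{(s-1)^2}\,\dd s\ge0 .
\end{equation}
Next, $y-y^2/2\le\ln(1+y)\le y-y^2/2+y^3/3$ for $y\ge0$. Hence for $t>0$,
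\begin{equation}\label{eq:taylor}
\Big|\Phi(1+t)-\frac{t^2}{2}\big(\E[(U^*)^2]-\E[U^2]\big)\Big|\le\frac{t^3}{3}.
\end{equation}
Since $\Phi\ge0$, dividing by $t^2$ and letting $t\downarrow0$ shows that
\begin{equation}\label{eq:gap2}
\E[U(1-U)]\ge\E[U^*(1-U^*)].
\end{equation}
Sum \eqref{eq:gap} and \eqref{eq:gap2} over $A\in\mathcal{A}_n$, and apply \eqref{eq:limits} to both samplers. Theorem~\ref{thm:entropy} then gives \eqref{eq:optimal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

All target distributions in this proof have full support. We use the notation of Appendix~\ref{app:optimal} with $A=\{z\}$.

\textbf{Step 1: second moments.}
If the second inequality in \eqref{eq:optimal} is an equality at $P$, then \eqref{eq:gap2} is an equality for each $z$. If the first is an equality, then so is \eqref{eq:gap} for each $z$. In that case $\Phi$ vanishes on $[1,\infty)$, and \eqref{eq:taylor} again gives equality in \eqref{eq:gap2}. Thus $\E[U^2]=\E[(U^*)^2]$ for all $P$ and $z$.

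\textbf{Step 2: reweighting one coordinate.}
Let $s=1+t$ with $0\le t\le1$, and let $P'=P^{\{z\},s^{1/\alpha}}$. We claim that
\begin{equation}\label{eq:small}
\E\big|\mu_{P'}(z)-\tau_s(\mu_P(z))\big|\le t^{3/2}.
\end{equation}
Under the information factor, Step 1 with \eqref{eq:infocase} and \eqref{eq:taylor} gives $\E[D(\mu_{P'}\Vert\mu_P^{\{z\},s})]\le t^3/3$. Then \eqref{eq:small} follows from the inequalities of Pinsker and Jensen. Under the range factor, \eqref{eq:rangecase} and \eqref{eq:stable2} show that the left side of \eqref{eq:small} equals $\E[\tau_s(U)]-\E[\tau_s(U^*)]$. By \eqref{eq:tau},
\[
u+tu(1-u)-t^2\le\tau_s(u)\le u+tu(1-u),
\]
so Step 1 bounds this difference by $t^2\le t^{3/2}$.

Now take any $s\ge1$, and let $U_j$ be the mass that the sampler gives to $z$ when the target is $P^{\{z\},s^{j/(n\alpha)}}$, for $0\le j\le n$. We have $\tau_a\circ\tau_b=\tau_{ab}$, and $\tau_a$ is $a$-Lipschitz for $a\ge1$. Telescoping and applying \eqref{eq:small} to each step gives, for large $n$,
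\[
\E|U_n-\tau_s(U_0)|\le s\sum_{j=1}^n\E\big|U_j-\tau_{s^{1/n}}(U_{j-1})\big|\le sn(s^{1/n}-1)^{3/2}.
\]
The right side tends to $0$, and the left side does not depend on $n$. Hence for every $s\ge1$, with $P'=P^{\{z\},s^{1/\alpha}}$,
\begin{equation}\label{eq:onecoord}
\mu_{P'}(z)=\tau_s(U)\qquad\text{almost surely.}
\end{equation}

\textbf{Step 3: the other coordinates.}
Taking expectations in \eqref{eq:onecoord} gives $\E[\tau_s(U)]=\tau_{s^{1/\alpha}}(p)$. By \eqref{eq:dPhi}, $\Phi$ vanishes on $[1,\infty)$. Letting $s\to\infty$ also shows that $U>0$ almost surely. We claim that $\mu_{P'}=\mu_P^{\{z\},s}$ almost surely.

Under the information factor, this follows from \eqref{eq:infocase}. Under the range factor, the likelihood ratio of $\mu_{P'}$ to $\mu_P$ at $z$ is $s/(1+(s-1)U)$ by \eqref{eq:onecoord}. Since $\Delta(\mu_P,\mu_{P'})\le\ln s$, we get $\mu_{P'}(y)\ge\mu_P(y)/(1+(s-1)U)$ for all $y\ne z$. So $\mu_{P'}\ge\mu_P^{\{z\},s}$ pointwise. Both have total mass one, and therefore they are equal.

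Any $P'$ of full support is reached from $P$ by finitely many reweightings of single points with factors at least $1$. Consequently, for every pair $P,P'$, almost surely,
\begin{equation}\label{eq:tilt}
\mu_{P'}(z)\ \propto\ \mu_P(z)\,\big(P'(z)/P(z)\big)^\alpha .
\end{equation}
PPR satisfies the same relation by \eqref{eq:finite}.

\textbf{Step 4: the law of $\mu_P$.}
For $\theta\in\mathbb{R}^{\cZ}$, let $L(\theta):=\E[\ln\sum_z\mu_P(z)e^{\alpha\theta_z}]$. By \eqref{eq:tilt} and exactness, $\nabla L(\theta)=\alpha P_\theta$, where $P_\theta(z)\propto P(z)e^{\theta_z}$. Also $L(0)=0$. Thus $L$ is the same function for our sampler and for PPR.

Fix $g\in\mathbb{R}^{\cZ}$, and take $e^{\alpha\theta_z}=1+tg_z$ for small $t$. Comparing power series in $t$ shows that $\sum_zg_z\mu_P(z)$ and $\sum_zg_z\mu^*_P(z)$ have the same moments. They are bounded, so they have the same distribution. By the Cram\'er--Wold theorem, $\mu_P$ and $\mu_P^*$ have the same distribution. Finally, \eqref{eq:tilt} expresses $(\mu_{P_1},\ldots,\mu_{P_n})$ as a function of $\mu_P$, and this function is the same for PPR. \qed

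\section{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

\subsection{Upper bound}

\textbf{Exactness.}
Discard the points with $r(Z_i)=0$, and sort the remaining values $T_i/r(Z_i)$ as $t_1<t_2<\cdots$. By the mapping theorem \cite{last}, the pairs $(Z_i,T_i/r(Z_i))$ form a Poisson process with intensity $P(\dd z)\,\dd t$. So $(t_k)_k$ is a Poisson process of rate $1$, and the candidates attached to it are i.i.d.\ from $P$ and independent of it.

Relabel the $\xi_i$ in this order. The winner has rank $R=\operatorname{argmax}_k(\xi_k-\alpha\ln t_k)$. Given $W$, the $k$-th point beats the first with probability $q_k/2$, where $q_k:=(t_1/t_k)^\alpha$ and $k\ge2$. Since $\sum_kq_k<\infty$ almost surely, the maximum is attained by the Borel--Cantelli lemma. The rank $R$ is independent of the attached candidates, so the output has distribution $P$.

\textbf{Privacy.}
Put $\theta_i=\alpha\ln(r(Z_i)/T_i)$. In the original labeling,
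\[
\Pr(K=k\mid W)=\E\Big[\min\Big\{1,\exp\Big(\theta_k-\max_{i\ne k}(\theta_i+\xi_i)\Big)\Big\}\,\Big|\,W\Big].
\]
Suppose $d_\infty(P,P')=\varepsilon<\infty$. Almost surely, replacing $P$ by $P'$ changes each finite $\theta_i$ by at most $\alpha\varepsilon$ and leaves the others equal to $-\infty$. The probability above changes by a factor of at most $e^{2\alpha\varepsilon}=e^{C\varepsilon}$.

\textbf{Entropy.}
Fix $W$. Let $R_2\in\{1,2\}$ be the winner among the first two ranks, and let $J=R\cdot\mathbf{1}\{R\ge3\}$. The output is determined by $(R_2,J)$. Put $p_k=\Pr(R=k\mid W)\le q_k$. We use that $-(1-y)\ln(1-y)\le y$, and that $y(1+\ln(1/y))$ increases on $(0,1]$. This gives
\begin{equation}\label{eq:split}
H(\mu_P)\le\Hb\Big(\frac{q_2}{2}\Big)+\sum_{k\ge3}p_k\Big(1+\ln\frac1{p_k}\Big)
\le\Hb\Big(\frac{q_2}{2}\Big)+\sum_{k\ge3}q_k\Big(1+\ln\frac1{q_k}\Big).
\end{equation}
The ratio $t_1/t_k$ has density $(k-1)(1-u)^{k-2}$ on $(0,1)$. For $k=2$ it is uniform, so
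\[
\E\Big[\Hb\Big(\frac{q_2}2\Big)\Big]=\frac1\alpha\int_0^1\Hb\Big(\frac q2\Big)q^{1/\alpha-1}\dd q
\le\frac1\alpha\int_0^{1/2}\frac{\Hb(v)}{v}\,\dd v=\frac\kappa\alpha .
\]
For the last equality, write $\Hb(v)/v=-\ln v-v^{-1}\ln(1-v)+\ln(1-v)$. The three terms integrate to $(1+\ln2)/2$, $\mathrm{Li}_2(1/2)$ and $(\ln2-1)/2$.

The densities for $k\ge3$ sum to $u^{-2}-1$. Hence the last sum in \eqref{eq:split} has expectation
\[
\int_0^1u^\alpha\Big(1+\alpha\ln\frac1u\Big)(u^{-2}-1)\,\dd u=\frac{6\alpha^2-2}{(\alpha^2-1)^2}\le\frac{24C^2}{(C^2-4)^2}.
\]
Since $\kappa/\alpha=2\kappa/C$, the upper bound follows.

\subsection{Lower bound}

We first bound the secret entropy of one balanced bit of the output. We then average over such bits.

\textbf{Step 1: a path of distributions.}
Fix $A$ with $P(A)=1/2$. Let $F$ be the distribution function of the Laplace density $e^{-|y|}/2$, and put
\[
P_t:=F(t)\,P(\cdot\mid A)+(1-F(t))\,P(\cdot\mid A^c),\qquad t\in\mathbb{R}.
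\]
Then $P_0=P$. Both $\ln F$ and $\ln(1-F)$ are $1$-Lipschitz, so $d_\infty(P_t,P_{t'})\le|t-t'|$. Let $U_t=\mu_{P_t}(A)$ and $Y_t=F^{-1}(U_t)\in[-\infty,\infty]$. We claim that for each $t$, almost surely,
\begin{equation}\label{eq:lip}
Y_0-C|t|\le Y_t\le Y_0+C|t| .
\end{equation}

If $U_0\in\{0,1\}$, the pure-DP factor gives $U_t=U_0$, and the claim holds. Otherwise, both $U_a/U_b$ and $(1-U_a)/(1-U_b)$ lie between $e^{-C|a-b|}$ and $e^{C|a-b|}$. Almost surely this holds for all rational multiples $a,b$ of $t$ at once. Since $|Y_a|=-\ln(2\min\{U_a,1-U_a\})$, it follows that
\[
\big||Y_a|-|Y_b|\big|\le C|a-b| .
\]
This proves \eqref{eq:lip} unless $Y_0$ and $Y_t$ have opposite signs. In that case, divide the interval between $0$ and $t$ into $n$ equal steps. In some step, say from $a$ to $b$, the value $1/2$ lies between $U_a$ and $U_b$. This forces $|Y_a|\le C|t|/n$. Therefore
\[
|Y_0|+|Y_t|\le C|a|+C|t-a|+2|Y_a|\le C|t|(1+2/n),
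\]
and letting $n\to\infty$ proves \eqref{eq:lip}.

Let $\Lambda$ be an independent variable with distribution function $F$. For $s\ge0$, \eqref{eq:lip} and exactness give
\begin{equation}\label{eq:dom}
\Pr(|Y_0+\Lambda|\le s)=\E[F(Y_0+s)-F(Y_0-s)]\ge\E[U_{s/C}-U_{-s/C}]=1-e^{-s/C}.
\end{equation}

\textbf{Step 2: the entropy of one bit.}
The function $g(y):=\Hb(F(y))$ is even. For $y<0$ and $u=e^y/2$,
\[
g'(y)=u\ln\frac{1-u}{u},\qquad g''(y)=u\ln\frac{1-u}{u}-\frac{u}{1-u}.
\]
Since $g'(0-)=0$, the function $g$ is twice continuously differentiable on $\mathbb{R}$, with bounded derivatives. Moreover,
\[
g(y)-g''(y)=-\ln(1-u)+\frac u{1-u}=w(|y|),\qquad
w(s):=\sum_{n\ge1}\Big(1+\frac1n\Big)2^{-n}e^{-ns},
\]
and $g(y)-g''(y)=w(|y|)$ extends to all $y$ by symmetry. Integrating by parts against the Laplace density gives $\E[(g-g'')(y+\Lambda)]=g(y)$. So $g(y)=\E[w(|y+\Lambda|)]$, which also holds at $y=\pm\infty$, where both sides vanish. Since $w$ is decreasing, \eqref{eq:dom} implies
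\begin{equation}\label{eq:onebit}
\E[\Hb(\mu_P(A))]=\E[w(|Y_0+\Lambda|)]\ge\int_0^\infty w(s)\frac{e^{-s/C}}{C}\,\dd s
=\sum_{n\ge1}\frac{(1+1/n)2^{-n}}{nC+1}\ge\frac{\kappa}{C+1}.
\end{equation}

\textbf{Step 3: averaging over $A$.}
Since $P$ is nonatomic, we can partition $\cZ$ into $2n$ cells of equal $P$-measure. Let $A$ be the union of $n$ cells chosen uniformly at random. Fix $W$, let $m_j$ be the $\mu_P$-mass of cell $j$, and let $B_j$ be whichever of $A,A^c$ contains that cell. Then
\[
\Hb(\mu_P(A))=-\sum_jm_j\ln\mu_P(B_j).
\]
Cells with $m_j\in\{0,1\}$ contribute zero. For the others, convexity of $-\ln$ on $[m_j,1]$ gives
\[
-\ln\mu_P(B_j)\le\frac{1-\mu_P(B_j)}{1-m_j}\,\ln\frac1{m_j}.
\]
Each other cell lies outside $B_j$ with probability $n/(2n-1)$, so the fraction has mean $n/(2n-1)$. Hence the average of $\Hb(\mu_P(A))$ over $A$ is at most $\frac{n}{2n-1}H(\mu_P)$. Every choice of $A$ satisfies \eqref{eq:onebit}. Taking the expectation over $W$ and letting $n\to\infty$ gives $\E[H(\mu_P)]\ge2\kappa/(C+1)$. \qed

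\section{Proof of Corollary~\ref{cor:compress}}\label{app:compress}

For the lower bound, the conditional distributions of $Z$ given $W$ form a sampler. By data processing for $D$ and $D_\infty$, it inherits the factor of the compressor. The expected length is at least $H(M\mid W)\ge H(Z\mid W)$. Since $W$ is independent of $X$, Theorem~\ref{thm:optimal} gives
\[
H(Z\mid W)=I(X;W,Z)+H(Z\mid X,W)\ge I+\bar h .
\]

For PPR, Theorem~\ref{thm:entropy} gives $H(Z\mid X,W)=\bar h$, and Proposition~\ref{prop:ppr} gives $I(X;Z\mid W)\le\alpha I$. For the other term of the minimum, we use the following result of Li \cite[Theorem 8 and Corollary 5]{li2026}. Let $W'=(Z'_i,T'_i)_i$ be a Poisson process with intensity $P_Z(\dd z)\,\dd t$, independent of $X$. If $Z$ is the candidate minimizing $T'_i/\frac{\dd P_x}{\dd P_Z}(Z'_i)$ at $x=X$, then $H(Z\mid W')\le I+\log_2(I+2)+1$ bits.

Realize PPR by \eqref{eq:race}, and write $V=(V_i)_i$. As noted in \cite[Appendix D]{ppr}, the points $(Z_i,T_iV_i^{1/\alpha})$ form such a process $W'$ after time is rescaled by the constant $\Gamma(1-1/\alpha)$. Since $(W,V)$ is independent of $X$ and determines $W'$,
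\[
I(X;Z\mid W)\le I(X;Z\mid W,V)\le H(Z\mid W')\le I+\log_2(I+2)+1 .
\]
A Shannon code for $Z$ given $W$ adds at most one bit.

For the last claim, encode $Z$ with the Shannon code of $\mu^*_Q$. Its expected length is at most
\[
1+\E[-\log_2\mu_Q^*(Z)]=1+\E[D(\mu_P^*\Vert\mu_Q^*)]+\E[H(\mu_P^*)]\le1+\alpha D(P\Vert Q)+H_\alpha(P).
\]
In both codes the message is a function of $(W,Z)$, so it leaks nothing further. \qed

\section{Proofs of Propositions~\ref{prop:exp} and~\ref{prop:gauss}}\label{app:individual}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
For $v\ge0$, define
\[
G(v):=\sum_z\E\Big[\frac{\mu_x(z)(1-\mu_x(z))}{1+(e^v-1)\mu_x(z)}\Big],
\]
and define $G^*$ in the same way from $\mu^*_{P_x}$. Both functions are nonincreasing. By \eqref{eq:tau} and \eqref{eq:rep} with $s=e^v$, their integrals over $[0,\infty)$ are $\E[H(\mu_x)]$ and $H_\alpha(P_x)$. By \eqref{eq:cell2}, $G^*(0)\le1/\alpha$.

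Let $x'$ be obtained from $x$ by adding $j\ge1$ votes for $z$, and put $s=e^{j\alpha\varepsilon}$. Then $P_{x'}=P_x^{\{z\},s^{1/\alpha}}$. The triangle inequality gives $\Delta(\mu_x,\mu_{x'})\le\ln s$ almost surely. As in \eqref{eq:rangecase}, $\mu_{x'}(z)\le\tau_s(\mu_x(z))$. Taking expectations and using \eqref{eq:stable2},
\[
\E[\tau_s(\mu_x(z))]\ge P_{x'}(z)=\E[\tau_s(\mu^*_{P_x}(z))].
\]
Summing over $z$ and using \eqref{eq:tau} gives $G(j\alpha\varepsilon)\ge G^*(j\alpha\varepsilon)$. By monotonicity,
\[
\int_0^\infty G\ \ge\ \alpha\varepsilon\sum_{j\ge1}G(j\alpha\varepsilon)\ \ge\ \alpha\varepsilon\sum_{j\ge1}G^*(j\alpha\varepsilon)\ \ge\ \int_{\alpha\varepsilon}^\infty G^*\ \ge\ H_\alpha(P_x)-\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We first prove a Cram\'er--Rao type bound. Let $Z,Z'$ be two runs on $x$ with the same $W$, and put $Y=Z-x$ and $Y'=Z'-x$. Take a bounded measurable $f$, and let $x'=x+te_j$. The Donsker--Varadhan inequality and exactness give
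\[
\frac{\alpha t^2}{2}\ge\E[D(\mu_{x'}\Vert\mu_x)]\ge\alpha t\int f\,\dd P_{x'}-\E\Big[\ln\int e^{\alpha tf}\dd\mu_x\Big].
\]
As $t\to0$, the right side equals
\[
\alpha t^2\,\E[f(Z)Y_j]-\frac{\alpha^2t^2}{2}\,\E[\mathrm{Var}(f(Z)\mid W)]+O(|t|^3).
\]
Divide by $t^2$ and let $t\to0$. Then let $f(Z)\to Y_j$ in $L^2$. This gives $\E[\mathrm{Var}(Y_j\mid W)]\ge1/\alpha$. Summing over $j$,
\[
\frac d\alpha\le\frac12\E\Vert Y-Y'\Vert^2\le2\,\E\big[\Vert Y\Vert^2\mathbf{1}\{Z\ne Z'\}\big]
\le2d\Pr(Z\ne Z')+2\,\E\big[(\Vert Y\Vert^2-d)_+\big].
\]
The variable $\Vert Y\Vert^2$ has mean $d$ and variance $2d$. So the last term equals $\E\big|\Vert Y\Vert^2-d\big|$, which is at most $\sqrt{2d}$. Therefore $\Pr(Z\ne Z')\ge1/(2\alpha)-1/\sqrt{2d}$. Finally, $\ln(1/u)\ge1-u$ gives $\E[H(\mu_x)]\ge\Pr(Z\ne Z')$.
\end{proof}

\end{document}
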